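\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Limits of Phase-Amplitude Separation\\ Under the Fisher-Rao Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Registration replaces each function by one of its time warpings, in the hope
that the differences which remain are differences of amplitude. We determine how
far this hope can be met under the Fisher-Rao metric. Consider functions of
total variation one with at most $m\ge3$ monotone pieces. For every registration
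rule there are arbitrarily small $\delta$ for which two functions within elastic
distance $\delta$ end up at Fisher-Rao distance at least
$c\sqrt{m\delta}/\log(1/\delta)$. An explicit rule attains this order for all
small $\delta$. The best H\"older exponent is therefore $1/2$, already for cubic
polynomials. For samples of $n$ functions, with no bound on the number of pieces,
the worst-case factor by which the best joint alignment inflates a pairwise
distance is exactly $n-1$. It is still of order $n$ with five monotone pieces.
For alignment to a global Karcher mean, the factor is unbounded even when $n=3$.
\end{abstract}

\section{Introduction}

An analysis of functional data with phase variability usually has two stages.
The functions are first warped so that their features line up. The warped
functions are then treated as vectors, whose means, principal components and
mutual distances are read as properties of the {\it amplitude}. This reading is
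justified only to the extent that the first stage has removed the phase. If two
functions of nearly equal amplitude receive different timings, the second stage
reports the difference in timing as a difference in amplitude.

The framework of Srivastava, Wu, Kurtek, Klassen and Marron \cite{SWKKM} allows
this error to be measured. A function is represented by its square-root velocity
function (SRVF) $q$, the Fisher-Rao distance is the $\ltwo$ distance of SRVFs,
and warpings act by isometries. The amplitude is the orbit $[q]$, and amplitudes
are compared by the elastic distance $d$, the least distance that warping can
achieve. Registered SRVFs $\tilde q_i\in[q_i]$ always satisfy
\[
\|\tilde q_i-\tilde q_j\|\ \ge\ d([q_i],[q_j]),
\]
and the excess is phase that was left behind. One aim of \cite{SWKKM} is to carry
out alignment and comparison under one metric. For two functions the excess can
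indeed be made as small as we like. We ask how small it can be made for many
functions at once, by any method at all. The paper has two main results.

\begin{enumerate}
\item {\bf Stability of Registration Rules} (Section \ref{sec:rules}):
A rule chooses one element of each orbit. Let $\omega(\delta)$ be the largest
distance between its outputs on orbits within elastic distance $\delta$. For
functions of total variation one with at most $m\ge3$ monotone pieces, we prove
\[
\inf_{\rm rules}\ \limsup_{\delta\to0}\
\frac{\omega(\delta)\log(1/\delta)}{\sqrt\delta}\ \asymp\ \sqrt m ,
\]
with absolute constants. In particular, no registration whose output depends
only on the orbit is a Lipschitz function of the data.

\item {\bf Joint Alignment of Finite Samples} (Section \ref{sec:samples}):
Now the warpings may depend on the whole sample. Any $n$ functions can be aligned
so that no distance is inflated by more than a factor arbitrarily close to $n-1$.
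We construct samples showing that $n-1$ cannot be lowered, and samples with at
most five monotone pieces for which no factor below $(n-1)/\sqrt5$ can be
guaranteed. Alignment to a global Karcher mean has no such bound, even for three
functions.
\end{enumerate}

\subsection{Past Results}

The method of \cite{SWKKM} aligns each function to a Karcher mean, and
\cite{TWS} models the aligned SRVFs by principal components. Lahiri, Robinson and
Klassen \cite{LRK} and Bruveris \cite{Bru} describe the closed orbits and study
when a pair of curves has an optimal matching. Devilliers et al.\ \cite{DATP}
show that quotient means are in general biased under additive noise. These works
concern a pair of functions or the template. Ours concerns the mutual positions
of all the registered functions, and we know of no earlier lower bound for this
problem that covers all methods.

A rule that needs no template is to run every function at constant speed. It
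belongs to the family of Liu and M\"uller \cite{LM} and underlies the local
variation method of Chakraborty and Panaretos \cite{CP}. We will see that it
misses the optimal order by at least a logarithmic factor.

The closest results come from other settings. Dym, Lawrence and Siegel \cite{DLS}
show that, for several group actions on point clouds, orbit representatives
cannot be chosen continuously. In our problem a continuous choice exists, and the
obstruction is quantitative. Gigli \cite{Gig} shows that the optimal transport map
from a fixed measure is in general no better than $1/2$-H\"older in the target.
This is a statement about one rule, the analogue of alignment to a template.
Andoni, Naor and Neiman \cite{ANN} exclude all uniform embeddings of the quadratic
Wasserstein space over $\real^3$ into Hilbert space. Our lower bounds do not rest
on non-embeddability. They use the requirement that each output be a warping of
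its input.

\subsection{Outline of the Approach}

Take an increasing function with a shallow dip, and slide the dip along it. All
the resulting functions are close in elastic distance to the increasing one, so a
stable rule must keep their SRVFs close to one fixed nonnegative function. Yet the
interval on which the SRVF is negative has to travel along the time axis, and the
positive mass in its way has to be cleared. The cost of clearing can be shared
among about $\log(1/\delta)$ dyadic scales. A telescoping sum, similar to the one
that embeds the Besov space $B^{1/2}_{2,1}$ in $L^\infty$, shows that nothing
more can be saved. The matching rule slows down near extrema by a version of the
logarithmic cutoff of potential theory.

For finite samples the upper bound is the standard minimum spanning tree
argument. Alignment along a tree is also standard for sequences \cite{Gus}. For
the lower bound we build a closed loop of amplitudes such that matching
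consecutive members shifts a row of dips by one place. Every alignment must undo
this shift, and the construction forces it to do so in a single step. This
parallels the fact that a cycle embeds poorly in trees \cite{RR}.

\section{Function Representation and Registration}

\subsection{SRVFs and the Elastic Distance}

We use the setting of \cite{SWKKM}. An absolutely continuous $f:[0,1]\to\real$
has SRVF $q={\rm sign}(\dot f)|\dot f|^{1/2}\in\ltwo$, and $\|q\|^2$ is the total
variation of $f$. The group $\Gamma$ of increasing diffeomorphisms of $[0,1]$
acts on $\ltwo$ by the isometries $(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$.
The orbit $[q]$ is the closure of $\{(q,\gamma):\gamma\in\Gamma\}$. The orbits
partition $\ltwo$ and form a metric space $\cS$ under
\[
d([q],[p])=\inf_{\gamma\in\Gamma}\|q-(p,\gamma)\| .
\]
Let $\cS_m$ be the set of orbits of functions with at most $m$ monotone pieces,
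and let $\cU_m\subset\cS_m$ consist of those with total variation one.

We write $q^\pm=\max(\pm q,0)$, and $\|q\|_E$ for the $\ltwo$ norm over a set
$E$. The following consequence of the triangle inequality is used throughout:
\begin{equation}\label{eq:basic}
\big|\,\|q^\pm\|_E-\|p^\pm\|_E\big|\ \le\ \|q^\pm-p^\pm\|\ \le\ \|q-p\| .
\end{equation}
Logarithms are natural. The letters $c$ and $C$ denote positive absolute
constants that may change from line to line.

\subsection{Orbits of Piecewise Monotone Functions}

A {\it pattern} is a list of signs $\sigma_1,\dots,\sigma_M$ and lengths
$a_1,\dots,a_M\ge0$. We say that $q$ follows the pattern if there are
$0=t_0\le\dots\le t_M=1$ such that, on $[t_{k-1},t_k]$, we have $\sigma_kq\ge0$
a.e.\ and $\int q^2=a_k$.

\begin{lemma}\label{lem:pattern}
The SRVFs that follow a given pattern form exactly one orbit. If orbits $x$ and
$y$ have patterns with the same signs and with lengths $a_k$ and $b_k$, then
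$d(x,y)^2\le\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$.
\end{lemma}

This is a special case of the description of orbits in \cite{LRK,Bru}. All lemmas,
including this one, are proved in the appendices. Splitting an entry of a pattern,
or inserting an entry of length zero, does not change its orbit.

Our examples are {\it ramps}. The ramp of rise $P$, with dips of sizes $\eps_k$ at
positions $0<u_1<\dots<u_N<P$, is the orbit with signs $+,-,+,\dots,-,+$ and
lengths
\[
u_1,\quad \eps_1^2,\quad u_2-u_1,\quad\dots,\quad \eps_N^2,\quad P-u_N .
\]
It lies in $\cS_{2N+1}$. For $q$ in this orbit put $F_q(t)=\int_0^t(q^+)^2$, and
call $I_k=F_q^{-1}(u_k)$ the $k$th {\it dip interval} of $q$. The dip intervals
are disjoint compact intervals, in increasing order. Almost everywhere, $q^+$
vanishes on them and $q^-$ vanishes off them. Moreover $\|q^-\|_{I_k}=\eps_k$.

\subsection{Registration Rules}

\begin{definition}
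A registration rule on $X\subset\cS$ is a map $R:X\to\ltwo$ with $R(x)\in x$ for
all $x\in X$. Its modulus and its distortion are
\[
\omega_R(\delta)=\sup_{d(x,y)\le\delta}\|R(x)-R(y)\|,\qquad
{\rm dis}(R)=\sup_{x\ne y}\frac{\|R(x)-R(y)\|}{d(x,y)} .
\]
When $X$ is finite we also call $R$ a joint alignment of $X$.
\end{definition}

No measurability is assumed. Since orbits are closed, limits of warpings are
allowed. Alignment to a fixed template is a rule, once a best or nearly best match
has been chosen in each orbit. The modulus also measures sensitivity to noise,
because orbits within distance $\delta$ have elements within any distance larger
than $\delta$.

Functions with a single peak can be registered perfectly. If a function rises by
$a$ and then falls by $b$, let $R$ take the value $\sqrt{2a}$ on $[0,\frac12]$ and
$-\sqrt{2b}$ on $(\frac12,1]$. The inequality
$\|q-p\|^2\ge\|q^+-p^+\|^2+\|q^--p^-\|^2$ shows that ${\rm dis}(R)=1$. One more
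monotone piece changes the situation completely.

\section{Stability of Registration Rules}\label{sec:rules}

\subsection{Lower Bound for All Rules}

\begin{theorem}\label{thm:lower}
Let $m\ge3$ and $N=\lfloor(m-1)/2\rfloor$. Every registration rule $R$ on
$\cU_m$ satisfies
\[
\limsup_{\delta\to0}\ \frac{\omega_R(\delta)\log(1/\delta)}{\sqrt\delta}\ \ge\ \sqrt N .
\]
In addition, $\omega_R(\delta)\ge c\,\delta^{2/3}$ for every sufficiently small
$\delta$.
\end{theorem}

The proof uses a sliding row of dips. Put
\[
h_j=\frac{2^{-j}}{8N}\quad(j\ge0),\qquad c_k=\frac14+\frac k{4N}\quad(1\le k\le N).
\]
Fix $0<\eps<1/(16N)$. For $0\le u\le h_0$, let $x(u)\in\cU_m$ be the ramp of rise
$1-N\eps^2$ with dips of size $\eps$ at the positions $u+c_k$. Then
\begin{equation}\label{eq:slide}
d(x(u),x(u+h))\ \le\ \min\{2h,\ \sqrt{2N}\,\eps\}.
\end{equation}
Both bounds come from Lemma \ref{lem:pattern}. For the first, the two patterns
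differ only in their first and last lengths, which are at least $1/4$ and change
by $h$. For the second, give each ramp dips of size zero at the dip positions of
the other. The main step is the following inequality.

\begin{lemma}\label{lem:chain}
Choose any $q_u\in x(u)$ for $0\le u\le h_0$, and let
$\Delta_j=\sup_u\|q_u-q_{u+h_j}\|$. If $\Delta_J<\eps$, then
\begin{equation}\label{eq:chain}
\sqrt{N\,(1-2\Delta_0/h_0)^+}\ \le\ \frac{\Delta_J}{\sqrt{h_J}}
+\sum_{j=1}^J\frac{\Delta_j}{\sqrt{2h_j}} .
\end{equation}
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:lower}:}
Take $q_u=R(x(u))$. Suppose that $\omega_R(\delta)\le K\sqrt\delta/\log(1/\delta)$
for all small $\delta$. We let $\eps\to0$ and choose $J$ with
$\eps^2/2<h_J\le\eps^2$. By (\ref{eq:slide}), $\Delta_J=o(\eps)$ and
$\Delta_0\to0$. So Lemma \ref{lem:chain} applies, its left side tends to
$\sqrt N$, and $\Delta_J/\sqrt{h_J}\to0$.

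The terms of the sum with $h_j>\eps$ add up to at most
$C\omega_R(\sqrt{2N}\eps)/\sqrt\eps$, which tends to zero. Each remaining term is
at most
\[
\frac{K}{\log(1/(2h_j))}=\frac{K}{j\log2+\log(4N)} .
\]
Here $j$ runs from $\log_2(1/\eps)+O(1)$ to $2\log_2(1/\eps)+O(1)$, so these
bounds add up to $K+o(1)$. Hence $K\ge\sqrt N$.

For the second claim, use the same family with one dip, which lies in
$\cU_3\subset\cU_m$. Write $\omega_R(\delta)=\kappa\delta^{2/3}$, where we may
assume $\kappa<1$. Take $\eps=\delta^{2/3}$, and $J$ with
$\delta/4<h_J\le\delta/2$. Then $\Delta_J\le\omega_R(\delta)<\eps$.

We can go from $x(u)$ to $x(u+h_j)$ in $h_j/h_J$ steps of length at most $\delta$.
We can also go from any $x(u)$ to the orbit of $f(t)=t$ in at most $C\eps/\delta$
such steps within $\cU_3$, by reducing the size of the dip and lengthening the
last rise. Thus
\[
\Delta_j\le C\kappa\,\delta^{-1/3}\min\{h_j,\eps\}\qquad(0\le j\le J).
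\]
In particular $\Delta_0\le C\delta^{1/3}$, so the left side of (\ref{eq:chain})
is at least $1/2$ for small $\delta$. The right side is at most
$C\kappa\delta^{-1/3}\sqrt\eps=C\kappa$. \done

A ramp with one dip contains the SRVF of a cubic polynomial: take a cubic with the
required fall, restrict it to an interval that gives the required rises, and
rescale time. So the theorem applies, with $N=1$, to any rule for registering
cubics.

\subsection{A Rule That Attains the Bound}

The constant-speed rule selects from $x\in\cU_m$ the element
$\sigma:[0,1]\to\{\pm1\}$. For $h\le\eps^2$, its outputs on $x(u)$ and $x(u+h)$
differ by $2$ on a set of measure $2Nh$. Its modulus is therefore at least
$2\sqrt{N\delta}$ for small $\delta$. The loss comes from the jumps of $\sigma$.
We remove them by slowing down near each extremum, in a way that fades out as a dip
disappears.

\medskip
\noindent{\bf Algorithm 1: Registration with Logarithmic Slowdown.}
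Given $x\in\cU_m$, let $\sigma$ be its constant-speed element. Put $\ell=m^{-4}$
and $L(r)=\max\{1,\log(\ell/r)\}$.
\begin{enumerate}
\item For a closed interval $J\subset[0,1]$, let $v(J)$ be the smaller of the
measures of $J\cap\{\sigma=1\}$ and $J\cap\{\sigma=-1\}$. Set
\[
\Phi(J)=\min\Big\{1,\ \frac{2\log(|J|/v(J))}{L(|J|)}\Big\},
\]
with $\Phi(J)=1$ if $v(J)=0$.
\item Set $\phi(s)=\inf\{\Phi(J):s\in J\}$.
\item Define the clock $\tau(s)=\Theta^{-1}\int_0^s\phi^{-2}$, where
$\Theta=\int_0^1\phi^{-2}$.
\item Put $\psi=(\sigma\phi)\circ\tau^{-1}$ and return $R_*(x)=\sqrt\Theta\,\psi$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
The map $R_*$ is a registration rule on $\cU_m$, and for all $\delta>0$,
\[
\omega_{R_*}(\delta)\ \le\ \frac{C\sqrt{m\delta}}{\max\{1,\ \log(1/(m^4\delta))\}} .
\]
\end{theorem}

We need two lemmas. The first says that $\psi$ is nearly constant on short time
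windows.

\begin{lemma}\label{lem:windows}
We have $1\le\Theta\le C$ and $R_*(x)\in x$. If $[0,1]$ is divided into intervals
$W$ of equal length $h$, there are constants $c_W$ with
\[
\sum_W\int_W|\psi-c_W|^2\ \le\ \frac{Cmh}{L(h)^2} .
\]
\end{lemma}

The second compares the clocks of two nearby orbits $x_1,x_2\in\cU_m$. A subscript
$i$ marks the objects built from $x_i$. Given $q_i\in x_i$, put
$s_i(u)=\int_0^uq_i^2$ and $T_i=\tau_i\circ s_i$. Let $\nu$ be the measure on
$[0,1]$ with density $\min\{\dot T_1,\dot T_2\}$.

\begin{lemma}\label{lem:clocks}
There is an absolute constant $C_0\ge1$ such that, if $\|q_1-q_2\|\le2\delta$ and
$\delta\le1$, then
\[
|\Theta_1-\Theta_2|\le C_0\delta,\qquad
\int_0^1|\dot T_1-\dot T_2|\le C_0\delta,\qquad
\int|\psi_1\circ T_1-\psi_2\circ T_2|^2\,d\nu\le C_0m\,\delta^{5/4}.
\]
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:upper}:}
Since $\omega_{R_*}\le2$, we may assume $6C_0\delta\le1$. Let
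$d(x_1,x_2)\le\delta$, and pick $q_i\in x_i$ with $\|q_1-q_2\|\le2\delta$. Divide
$[0,1]$ into windows $W$ of equal length $h\in[6C_0\delta,12C_0\delta]$. Let
$c_{i,W}$ be the constants of Lemma \ref{lem:windows}, and put
\[
e_W=\sum_{i=1}^2\int_W|\psi_i-c_{i,W}|^2,\qquad U_W=T_1^{-1}(W)\cap T_2^{-1}(W).
\]
By Lemma \ref{lem:clocks}, $|T_1-T_2|\le C_0\delta$ everywhere. Hence
$\int_{U_W}\dot T_1\ge h-2C_0\delta$, and so $\nu(U_W)\ge h-3C_0\delta\ge h/2$.
The image of $\nu$ under either $T_i$ is at most Lebesgue measure. Integrating the
constant $|c_{1,W}-c_{2,W}|^2$ over $U_W$ therefore gives
\[
\frac h2\,|c_{1,W}-c_{2,W}|^2\ \le\
3e_W+3\int_{U_W}|\psi_1\circ T_1-\psi_2\circ T_2|^2\,d\nu .
\]
Also $\int_W|\psi_1-\psi_2|^2\le3e_W+3h|c_{1,W}-c_{2,W}|^2$. The sets $U_W$
overlap only in $\nu$-null sets, so summing over $W$ yields
\[
\|\psi_1-\psi_2\|^2\ \le\ \frac{Cmh}{L(h)^2}+Cm\delta^{5/4}\ \le\ \frac{Cm\delta}{L(\delta)^2}.
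\]
Here we used $L(\delta)\le CL(h)$ and $L(\delta)\le1+\log(1/\delta)$. Finally,
$|\psi_i|\le1$ and the bounds on $\Theta_i$ give
$\|R_*(x_1)-R_*(x_2)\|\le C\delta+C\|\psi_1-\psi_2\|$. \done

Theorems \ref{thm:lower} and \ref{thm:upper} together give the first main result.

\begin{corollary}
For every $m\ge3$, with the infimum taken over all registration rules on $\cU_m$,
\[
\frac{\sqrt m}{2}\ \le\ \inf_R\ \limsup_{\delta\to0}\
\frac{\omega_R(\delta)\log(1/\delta)}{\sqrt\delta}\ \le\ C\sqrt m .
\]
In particular, for $\alpha>0$, an $\alpha$-H\"older rule on $\cU_m$ exists if and
only if $\alpha\le1/2$.
\end{corollary}

\section{Joint Alignment of Finite Samples}\label{sec:samples}

A method that sees the whole sample need not extend to a good rule on all orbits.
We now bound what it can achieve. The total variation is not normalized in this
section.

\subsection{Best Possible Distortion}

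For $n\ge2$, define
\[
\Lambda(n,m)=\sup_{X\subset\cS_m,\ |X|=n}\ \inf_R\ {\rm dis}(R),
\]
where $R$ ranges over the joint alignments of $X$. Define $\Lambda(n)$ in the same
way with $\cS$ in place of $\cS_m$. The upper bound comes from the following
procedure.

\medskip
\noindent{\bf Algorithm 2: Alignment Along a Spanning Tree.} Fix $\eta>0$.
\begin{enumerate}
\item Find a minimum spanning tree of $(X,d)$. Choose a root, and any element of
its orbit.
\item For each child $y$ of a vertex $x$ that has been treated, choose $R(y)\in y$
with $\|R(x)-R(y)\|\le(1+\eta)d(x,y)$.
\end{enumerate}

\begin{theorem}\label{thm:sample}
For all $n\ge2$ we have $\Lambda(n)=n-1$. More precisely, for every integer
$N\ge1$,
\[
(n-1)\sqrt{1-\frac4{5N}}\ \le\ \Lambda(n,4N+1)\ \le\ \Lambda(n)\ \le\ n-1 .
\]
\end{theorem}

The dip sizes in our example are values of the tent function $g(y)=(N-|y|)^+$, for
which we need an elementary bound.

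\begin{lemma}\label{lem:tent}
If $0<\beta\le1$, $|b|\ge\beta$ and $\theta\in\real$, then
$\sum_{y\in\theta+\mathbb Z}(g(y)-g(y+b))^2\ge2(N-\frac45)\beta^2$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:sample}:}
The path from $x$ to $y$ in a minimum spanning tree has at most $n-1$ edges. None
is longer than $d(x,y)$, since it could otherwise be exchanged for the edge $xy$.
So Algorithm 2 has distortion at most $(1+\eta)(n-1)$.

The lower bound is trivial for $n=2$, so let $n\ge3$. We let $\eps\to0$ with $n$
and $N$ fixed, and put $\kappa=\eps^{3/2}$. For $0\le j\le n$, let $x_j$ be the
ramp of rise $2$ that has, for each integer $k$ with $|k+j/n|<N$, a dip
\[
\text{of size}\quad\eps\,g(k+j/n)\quad\text{at position}\quad1+\kappa\,(k+j/n).
\]
There are at most $2N$ dips, so $x_j\in\cS_{4N+1}$. The orbits
$x_0,\dots,x_{n-1}$ are distinct, and $x_n=x_0$. Apply Lemma \ref{lem:pattern} to
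the dips $k=-N,\dots,N-1$, allowing size zero. From $x_j$ to $x_{j+1}$ each size
changes by $\eps/n$, and the first and last rises change by $\kappa/n$. Hence
\begin{equation}\label{eq:neighbors}
d(x_j,x_{j+1})^2\le(1+o(1))\,2N\eps^2/n^2 .
\end{equation}

Let $q_j\in x_j$ be a joint alignment, with $q_n=q_0$. We may assume that its
distortion is at most $n$, so that $\|q_i-q_j\|=O(\eps)$ for all $i,j$. Write
$F_j=F_{q_j}$, and let $I_{j,k}$ be the dip interval of $q_j$ with label $k$. Note
that $I_{n,k}=I_{0,k+1}$.

If $t$ and $t'$ both lie in dip intervals of $q_j$, then
$|F_j(t')-F_j(t)|\le2N\kappa$. Apply (\ref{eq:basic}) to the interval between $t$
and $t'$. Since $\eps=o(\sqrt\kappa)$, we get, for every $i$,
\begin{equation}\label{eq:rigid}
F_i(t')-F_i(t)=F_j(t')-F_j(t)+o(\kappa).
\end{equation}
The error is uniform over the alignments considered.

Suppose that for each $0\le j<n$ there are a label $k_j$ and a point
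$t_j\in I_{j,k_j}\cap I_{j+1,k_j}$. By (\ref{eq:rigid}),
$F_0(t_j)-F_0(t_{j-1})=\kappa(k_j-k_{j-1})+o(\kappa)$ for $1\le j<n$. Summing,
\[
F_0(t_{n-1})-F_0(t_0)=\kappa(k_{n-1}-k_0)+o(\kappa).
\]
But $t_{n-1}\in I_{0,k_{n-1}+1}$ and $t_0\in I_{0,k_0}$, so the left side equals
$\kappa(k_{n-1}+1-k_0)$. This is impossible for small $\eps$. Hence there is a $j$
for which no $I_{j,k}$ meets $I_{j+1,k}$. Fix this $j$.

If $t\in I_{j,k}\cap I_{j+1,k+a}$ and $t'\in I_{j,k'}\cap I_{j+1,k'+a'}$, then
(\ref{eq:rigid}) with $i=j+1$ gives $a=a'$. So there is one integer $a\ne0$ such
that $I_{j,k}$ meets no dip interval of $q_{j+1}$ other than $I_{j+1,k+a}$. (If
there are no intersections, any $a\ne0$ will do.) Put $b=a+1/n$. The
Cauchy-Schwarz inequality on each dip interval gives
$\inner{q_j^-}{q_{j+1}^-}\le\eps^2\sum_yg(y)g(y+b)$, where $y$ runs over
$j/n+\mathbb Z$. As $|b|\ge1-1/n$, Lemma \ref{lem:tent} yields
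\[
\|q_j-q_{j+1}\|^2\ \ge\ \|q_j^--q_{j+1}^-\|^2\ \ge\ \eps^2\sum_y(g(y)-g(y+b))^2
\ \ge\ 2\Big(N-\frac45\Big)\Big(1-\frac1n\Big)^2\eps^2 .
\]
Dividing by (\ref{eq:neighbors}) and letting $\eps\to0$ proves the lower bound.
Letting $N\to\infty$ gives $\Lambda(n)=n-1$. \done

\subsection{Alignment to the Karcher Mean}

The variance of a joint alignment $q_1,\dots,q_n$ is $\sum_i\|q_i-\bar q\|^2$,
where $\bar q$ is the average. Minimizing $\sum_i\|q_i-\mu\|^2$ over $\mu$ and the
$q_i$, in either order, shows that the infimum of the variance equals
$\inf_\mu\sum_id([\mu],x_i)^2$. Alignment to a global Karcher mean therefore
minimizes the variance, up to the tolerance of the pairwise matchings. This holds
for any element of the mean orbit, including the center selected in \cite{SWKKM}.
For three functions, Algorithm 2 guarantees distortion close to $2$ or better.
Minimizing the variance gives no guarantee.

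\begin{theorem}\label{thm:karcher}
For every $K$ there are three orbits in $\cS_5$ and an $\eta>0$ such that every
joint alignment whose variance is within $\eta$ of the infimum has distortion
greater than $K$.
\end{theorem}

\noindent{\bf Proof:}
Let $w\to0$, and put $\eps=w^{4/3}$, $\delta=w^{5/3}$ and $\eta=w^2$. Take three
ramps of rise $2$ with the following dips, written as (position, size):
\[
x_1:\ (1,\eps),\ (1+w,\delta);\qquad
x_2:\ (1-w,\delta),\ (1,\eps);\qquad
x_3:\ (1,1),\ (1+w,1).
\]
Inserting dips of size zero shows that $d(x_1,x_2)\le\sqrt2\,\delta$.

The variance equals a constant minus $\frac23S$, where
$S=\sum_{i<j}\inner{q_i}{q_j}$. If each $q_i$ is constant on each fifth of
$[0,1]$, so that the five pieces are matched in order, then
$S\ge6+2\eps+2\delta-O(w^2)$. Any alignment as in the theorem thus has
$S\ge6+2\eps+2\delta-o(\delta)$.

Now $S\le S^++S^-$, where $S^\pm=\sum_{i<j}\inner{q_i^\pm}{q_j^\pm}$. We have
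$S^+=6-\frac12\sum_{i<j}\|q_i^+-q_j^+\|^2$ and $S^-=O(\eps)$. It follows that
\begin{equation}\label{eq:nearopt}
\|q_i^+-q_j^+\|^2=O(\eps)=o(w),\qquad S^-\ge2\eps+2\delta-o(\delta).
\end{equation}

Let $A_1$ and $A_2$ be the dip intervals of size $\eps$ of $q_1$ and $q_2$.
Suppose that they meet, so that $A=A_1\cup A_2$ is an interval. By
(\ref{eq:nearopt}), $\|q_3^+\|_A^2=o(w)$. The two dips of $q_3$ are separated by a
rise of $w$, so $A$ misses one of them. Say it misses the second; the other case
is symmetric, with $q_1$ and $q_2$ exchanged and time reversed. Then
\[
\inner{q_1^-}{q_3^-}\le\eps+\sqrt2\,\delta .
\]
If $A$ lies before the second dip of $q_3$, so do both dips of $q_2$, and
$\inner{q_2^-}{q_3^-}\le(\eps^2+\delta^2)^{1/2}=\eps+o(\delta)$. If $A$ lies after
it, then $\inner{q_2^-}{q_3^-}\le\sqrt2\,\delta\le\eps$. Finally
$\inner{q_1^-}{q_2^-}\le\eps^2+\delta^2=o(\delta)$. Altogether
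$S^-\le2\eps+\sqrt2\,\delta+o(\delta)$, which contradicts (\ref{eq:nearopt}).

So $A_1$ and $A_2$ are disjoint, and (\ref{eq:basic}) with $E=A_1$ gives
$\|q_1-q_2\|\ge\eps-\delta$. The distortion is at least
$(\eps-\delta)/(\sqrt2\,\delta)$, which tends to infinity. \done

\section{Discussion}

Under the Fisher-Rao metric, two functions can be aligned with an arbitrarily
small residue of phase, but a family of functions in general cannot. We have found
the size of the unavoidable residue in two settings. For rules on $\cU_m$ with
$m\ge3$ it is of order $\sqrt{m\delta}/\log(1/\delta)$, in the sense of the upper
limit as $\delta\to0$. For samples of size $n$ it is a factor of $n-1$. An analysis
that relies on small amplitude distances therefore cannot, in general, replace
them by distances between registered functions.

These are worst-case results, and all the examples contain shallow dips. They
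concern the distance between registered SRVFs, and say nothing about weaker norms
of the registered functions. Theorem \ref{thm:karcher} concerns global minimizers
and near-minimizers, whereas an iterative algorithm may stop at a local one.

Three questions remain open: (1) whether a rule designed for a single value of
$\delta$ can reach the order $\delta^{2/3}$ in Theorem \ref{thm:lower}; (2) the
best modulus when $m$ grows as $\delta$ decreases; and (3) the growth of
$\Lambda(n,3)$ and $\Lambda(n,4)$.

\appendix

\section{Proofs of Lemmas \ref{lem:pattern} and \ref{lem:chain}}

\noindent{\bf Proof of Lemma \ref{lem:pattern}:}
Let $O$ be the set of SRVFs that follow the pattern. It is invariant under
$\Gamma$. It is also closed, because along a convergent sequence in $O$ the
partition points have a convergent subsequence. Put $V=\sum a_k$. The case $V=0$
is trivial. Otherwise let $e\in O$ be the step function with $|e|=\sqrt V$. Then
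$[e]\subset O$.

Conversely, let $q\in O$ and $\gamma(t)=V^{-1}\int_0^tq^2$, so that
$q=(e\circ\gamma)\sqrt{\dot\gamma}$ a.e. Choose $\gamma_j\in\Gamma$ with
$\sqrt{\dot\gamma_j}\to\sqrt{\dot\gamma}$ in $\ltwo$. Then $\gamma_j\to\gamma$
uniformly. The function $e$ is bounded, and $\dot\gamma=0$ a.e.\ on the preimage
of its finitely many jumps. So $(e,\gamma_j)\to q$ by dominated convergence, and
$O=[e]$.

For the distance bound, compare the step functions with values
$\sigma_k\sqrt{Ma_k}$ and $\sigma_k\sqrt{Mb_k}$ on the $k$th of $M$ equal
subintervals. \done

\noindent{\bf Proof of Lemma \ref{lem:chain}:}
Write $F_u=F_{q_u}$, let $I_k(u)$ be the dip intervals of $q_u$, and choose points
$t_k(u)\in I_k(u)$. As $\|q_u\|=1$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:F}
\sup_t|F_u(t)-F_{u'}(t)|\le2\|q_u-q_{u'}\| .
\end{equation}
Let $E(u,u')$ be the union over $k$ of the closed intervals with endpoints
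$t_k(u)$ and $t_k(u')$. The positive mass crossed by the dips is measured by
\[
\alpha_j=\sup_u\|q_u^+\|_{E(u,u+h_j)} .
\]

{\it The coarsest scale.} We have $F_0(t_k(0))=c_k$, and by (\ref{eq:F}),
$F_0(t_k(h_0))\ge c_k+h_0-2\Delta_0$. The intervals $[c_k,c_k+h_0]$ are disjoint.
Hence $\alpha_0^2\ge N(h_0-2\Delta_0)^+$.

{\it The finest scale.} Let $u'=u+h_J$. Since
$\|q_u^-\|_{I_k(u)}=\eps>\Delta_J$, (\ref{eq:basic}) shows that $I_k(u)$ meets
some $I_l(u')$. At a common point, (\ref{eq:F}) gives
$|c_k-c_l|\le h_J+2\eps<1/(4N)$, so $l=k$. Thus $E(u,u')$ is covered by the dip
intervals of $q_u$, where $q_u^+=0$, and those of $q_{u'}$, where $q_{u'}^+=0$.
By (\ref{eq:basic}), $\alpha_J\le\Delta_J$.

{\it From one scale to the next.} Let $u'=u+h_j$ and $u''=u+2h_j$. Then
$E(u,u'')\subset E(u,u')\cup E(u',u'')$. By (\ref{eq:basic}),
$\|q_u^+\|_{E(u',u'')}\le\alpha_j+\Delta_j$. Therefore
\[
\alpha_{j-1}^2\le\alpha_j^2+(\alpha_j+\Delta_j)^2\le(\sqrt2\,\alpha_j+\Delta_j)^2,
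\qquad\text{so}\qquad
\frac{\alpha_{j-1}}{\sqrt{h_{j-1}}}\le\frac{\alpha_j}{\sqrt{h_j}}+\frac{\Delta_j}{\sqrt{2h_j}} .
\]
Summing over $j=1,\dots,J$ gives (\ref{eq:chain}). \done

\section{Proofs of Lemmas \ref{lem:windows} and \ref{lem:clocks}}

We first collect the properties of $\phi$. Let $Z$ be the set of jumps of
$\sigma$, so that $|Z|<m$. Let $\rho(s)$ be the distance from $s$ to $Z$, taken to
be infinite if $Z$ is empty. The function $L$ is nonincreasing, $rL(r)$ is
nondecreasing, and
\begin{equation}\label{eq:L}
L(r)\le L(ar)+\log a\le(1+\log a)L(ar)\qquad(a\ge1).
\end{equation}

{\it Size.} Suppose that $s\in J$ and $\Phi(J)<1$. Then $J$ meets $Z$, so
$|J|\ge\rho(s)$. Since $|J|/v(J)\ge2$, we have
$L(|J|)>2\log(|J|/v(J))\ge2\log2>1$. So $L(|J|)=\log(\ell/|J|)$, and
\begin{equation}\label{eq:active}
\rho(s)\le|J|<\ell,\qquad v(J)\ge|J|^{3/2},\qquad \Phi(J)\ge1/L(\rho(s)).
\end{equation}
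Consequently, off $Z$,
\begin{equation}\label{eq:size}
1/L(\rho)\le\phi\le1,\qquad\text{and}\qquad\phi=1\ \text{ where }\rho\ge\ell .
\end{equation}
For fixed $0\le a<1$ and $j\ge0$ we also have
\begin{equation}\label{eq:int}
\int_{\{\rho<\ell\}}\rho^{-a}L(\rho)^j\,ds\ \le\ 2m\int_0^\ell r^{-a}L(r)^j\,dr
\ =\ C_{a,j}\,m\,\ell^{1-a}.
\end{equation}
Because $\ell=m^{-4}$, this is bounded independently of $m$ when $a\le3/4$.

{\it Perturbation.} Let $\Phi(J)<1$. Let $J'$ be another interval, for the same or
another sign function, with $|J'|\le e^k|J|$ and $v(J')\ge e^{-k'}v(J)$, where
$k,k'\ge0$. By (\ref{eq:L}),
\[
2\log\frac{|J'|}{v(J')}\le\Phi(J)L(|J|)+2k+2k'\le\Phi(J)L(|J'|)+3k+2k' .
\]
Hence
\begin{equation}\label{eq:pert}
\Phi(J')\le\Phi(J)+\frac{3k+2k'}{L(|J'|)} .
\end{equation}

{\it Oscillation.} If $|s-s'|\le h$ and $0<r\le\rho(s)$, then
\begin{equation}\label{eq:osc}
\phi(s')-\phi(s)\le\frac{3\log(1+h/r)}{L(r+h)} .
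\end{equation}
This is clear if $\phi(s)=1$. Otherwise take $J\ni s$ with $\Phi(J)<1$, and let
$J'$ be the smallest interval containing $J$ and $s'$. By (\ref{eq:pert}) with
$k'=0$, $\Phi(J')-\Phi(J)$ is at most the right side of (\ref{eq:osc}) with $|J|$
in place of $r$. That expression is nonincreasing in $r$, because
$(r+h)\log(1+h/r)$ is nonincreasing and $(r+h)L(r+h)$ is nondecreasing. Since
$|J|\ge r$, (\ref{eq:osc}) follows. In particular $\phi$ is locally Lipschitz off
$Z$, with $|\phi'|\le3/(\rho L(\rho))$ a.e.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:windows}:}
By (\ref{eq:size}) and (\ref{eq:int}), $1\le\Theta\le C$. Under the substitution
$t=\tau(s)$ we have $ds=\Theta\phi^2\,dt=R_*(x)^2\,dt$. So $R_*(x)$ follows the
same pattern as $\sigma$, and it lies in $x$. If $Z$ is empty, $\psi$ is constant
and we are done. Assume that it is not.

Consider a closed interval $I$ of length $r>0$ that contains $n_I$ points of $Z$.
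Put $\phi^*=\sup_I\phi$ and, for $s\in I\setminus Z$,
\[
\lambda(s)=\log\frac{2r}{\min\{\rho(s),r\}}\ \ge\ \log2 .
\]
The part of $I$ where $\lambda>y$ has measure at most $4(n_I+1)e^{-y}r$. Hence
\begin{equation}\label{eq:moments}
\frac1r\int_I\lambda^j\,ds\le C(n_I+1)\qquad(1\le j\le8).
\end{equation}
From (\ref{eq:osc}), and from (\ref{eq:size}) and (\ref{eq:L}), we get on $I$
\begin{equation}\label{eq:local}
\phi^*-\phi\le\frac{3\lambda}{L(2r)},\qquad \frac1\phi\le L(2r)+\lambda,
\qquad\text{and thus}\qquad\frac{\phi^*}{\phi}\le C\lambda^2 .
\end{equation}
Since $dt=ds/(\Theta\phi^2)$, it follows that
\begin{equation}\label{eq:time}
\frac r{\Theta\phi^{*2}}\le|\tau(I)|\le\frac{C(n_I+1)\,r}{\Theta\phi^{*2}},
\qquad\frac{dt}{|\tau(I)|}\le C\lambda^4\,\frac{ds}r .
\end{equation}

{\it Windows near the jumps.} At most $3m$ closed windows $W$ are at distance less
than $h$ from $\tau(Z)$. For such a window let $I=\tau^{-1}(W)$. Its length
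satisfies $r\le\Theta h$, so $L(h)\le CL(2r)$. Let $c_W=\pm\phi^*$, with a sign
that $\sigma$ takes on at least half of $I$.

Where $\sigma$ has this sign, $|\sigma\phi-c_W|=\phi^*-\phi$. By
(\ref{eq:moments})--(\ref{eq:time}), this part contributes at most
$C(n_I+1)h/L(h)^2$ to $\int_W|\psi-c_W|^2$.

The rest of $I$ has measure $v=v(I)$, and we may assume $v>0$. There
\[
|\sigma\phi-c_W|\le2\phi^*\le2\Phi(I)\le\frac{4\log(r/v)}{L(r)} .
\]
By (\ref{eq:time}), the Cauchy-Schwarz inequality and (\ref{eq:moments}), the
image of this set under $\tau$ has measure at most $Ch\sqrt{(n_I+1)v/r}$. Since
$\sqrt z\log^2(1/z)$ is bounded on $(0,1]$, this part also contributes at most
$C(n_I+1)h/L(h)^2$. The numbers $n_I+1$ add up to at most $5m$ over these windows,
which gives the required bound for them.

{\it The other windows.} Let $D(t)$ be the distance from $t=\tau(s)$ to $\tau(Z)$.
Apply (\ref{eq:time}) to the interval from $s$ to a nearest point of $Z$. This
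gives $D(t)\le C\rho(s)/(\Theta\phi(s)^2)$. Also $\rho(s)\le\Theta D(t)$, because
$ds\le\Theta\,dt$. So, almost everywhere,
\[
|\psi'(t)|=\Theta\phi(s)^2|\phi'(s)|\le\frac{3\Theta\phi(s)^2}{\rho(s)L(\rho(s))}
\le\frac C{D(t)L(D(t))} .
\]
On the remaining windows $D\ge h$. Let $c_W$ be the mean of $\psi$ on $W$. By
Poincar\'e's inequality and (\ref{eq:L}), these windows contribute at most
\[
h^2\int_{\{D\ge h\}}|\psi'|^2\ \le\ Cmh^2\int_h^\infty\frac{dz}{z^2L(z)^2}
\ \le\ \frac{Cmh^2}{L(h)^2}\int_h^\infty\frac{(1+\log(z/h))^2}{z^2}\,dz
\ \le\ \frac{Cmh}{L(h)^2}.
\]
\done

\noindent{\bf Proof of Lemma \ref{lem:clocks}:}
In this proof we regard $\sigma_i$, $\phi_i$ and $\rho_i$ as functions of $u$, by
composing them with $s_i$. For almost every $u$ with $q_i(u)\ne0$, we have
$\rho_i>0$ and, by Lemma \ref{lem:pattern}, $\sigma_i={\rm sign}\,q_i$. Moreover
$\psi_i\circ T_i=\sigma_i\phi_i$, and $T_i$ is absolutely continuous with
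$\Theta_i\dot T_i=q_i^2\phi_i^{-2}$. Products with a factor $q_i$ are read as zero
where $q_i=0$.

We claim that, wherever $\rho_1>0$,
\begin{equation}\label{eq:compare}
\phi_2-\phi_1\le28\,\delta\,\rho_1^{-3/4}\,\mathbf 1_{\{\rho_1<\ell\}},
\end{equation}
and likewise with the indices exchanged. Fix $u$ and put
$z=2\delta\rho_1(u)^{-3/4}$. We may assume $\phi_1(u)<1$, so that
$\rho_1(u)<\ell$, and then also $z\le1/2$. Take $J\ni s_1(u)$ with $\Phi_1(J)<1$.
Put $U=s_1^{-1}(J)$ and $J'=s_2(U)$, so that $s_2(u)\in J'$. Then
\[
\sqrt{|J|}=\|q_1\|_U,\qquad\sqrt{v_1(J)}=\min\{\|q_1^+\|_U,\|q_1^-\|_U\},
\]
and the same formulas hold for $J'$ and $q_2$. Both quantities change by at most
$2\delta$ from $J$ to $J'$. By (\ref{eq:active}), both are at least
$\rho_1(u)^{3/4}$ for $J$. Thus $|J'|\le(1+z)^2|J|$ and
$v_2(J')\ge(1-z)^2v_1(J)$. Now (\ref{eq:pert}) with $k=2z$ and $k'=4z$ gives
$\Phi_2(J')\le\Phi_1(J)+14z$. This proves (\ref{eq:compare}).

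Next, we have the pointwise bound
\[
|q_1^2\phi_1^{-2}-q_2^2\phi_2^{-2}|\ \le\
\min\{q_1^2,q_2^2\}\,|\phi_1^{-2}-\phi_2^{-2}|
+2|q_1-q_2|\sum_{i=1}^2|q_i|\phi_i^{-2}.
\]
By (\ref{eq:size}) and (\ref{eq:int}), $\int q_i^2\phi_i^{-4}\,du\le C$. So the
second term has integral at most $C\delta$, by the Cauchy-Schwarz inequality.
Where $\phi_1\le\phi_2$, the first term is at most
\[
2q_1^2\phi_1^{-3}(\phi_2-\phi_1)\ \le\
C\delta\,q_1^2\,L(\rho_1)^3\rho_1^{-3/4}\,\mathbf 1_{\{\rho_1<\ell\}} .
\]
Since $q_1^2\,du=ds_1$, its integral is at most $C\delta$ by (\ref{eq:int}). The
set where $\phi_2\le\phi_1$ is treated in the same way. Hence
$\int|\Theta_1\dot T_1-\Theta_2\dot T_2|\le C\delta$. As $\int\dot T_i=1$ and
$\Theta_i\ge1$, the first two assertions follow.

For the third, note that $q_1q_2\ne0$ holds $\nu$-a.e. Where $q_1q_2<0$,
\[
|\sigma_1\phi_1-\sigma_2\phi_2|^2\,d\nu\le2(\phi_1^2\dot T_1+\phi_2^2\dot T_2)\,du
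\le2(q_1^2+q_2^2)\,du\le2(q_1-q_2)^2\,du ,
\]
which contributes at most $8\delta^2$. Where $q_1q_2>0$, the integrand is
$|\phi_1-\phi_2|^2\le|\phi_1-\phi_2|^{5/4}$. We use (\ref{eq:compare}), the bound
$d\nu\le L(\rho_i)^2\,ds_i$ and (\ref{eq:int}). This part contributes at most
\[
C\delta^{5/4}\sum_{i=1}^2\int_{\{\rho_i<\ell\}}\rho_i^{-15/16}L(\rho_i)^2\,ds_i
\ \le\ Cm\,\delta^{5/4}.
\]
\done

\section{Proof of Lemma \ref{lem:tent}}

Since $g$ is even, we may assume $b\ge\beta$. For $y>-\beta/2$,
\[
g(y)-g(y+b)\ge g(y)-g(y+\beta)\ge0 .
\]
Choose $z\in[0,1)$ with $-z\in\theta+\mathbb Z$. Each of the $N-1$ points
$1-z,\dots,N-1-z$ contributes at least $\beta^2$. The point $N-z$ contributes at
least $\min\{z,\beta\}^2$. If $z<\beta/2$, the point $-z$ contributes at least
$(\beta-2z)^2$. Since
\[
\min\{z,\beta\}^2+\big((\beta-2z)^+\big)^2\ge\beta^2/5,
\]
the terms with $y>-\beta/2$ add up to at least $(N-\frac45)\beta^2$, whatever
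$\theta$ is.

The summand is unchanged by the reflection $y\mapsto-y-b$. So the terms with
$y<\beta/2-b$ satisfy the same bound. The two sets of terms are disjoint, because
$\beta/2-b\le-\beta/2$. \done

\end{document}
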